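# Adaptive Centrality-Aware Link Recommendations: A (1+ε)-Approximation in Unweighted Undirected Networks with (ln(1/ε)+O(1))k Recommendations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centrality-aware recommender proposes links that bring a user closer to the rest of a network. Each link is accepted independently with a known probability. The usual guarantees concern the *decrease* of the distances, and can leave the distances themselves polynomially far from optimal. We minimize the expected sum of the user's distances, and we compete with the best policy that makes $k$ recommendations and sees every answer before choosing the next link.

For unweighted undirected graphs and arbitrary probabilities, we give a randomized polynomial-time policy that is within $1+\varepsilon$ of this optimum after $(\ln(1/\varepsilon)+O(1))k$ recommendations. Unless NP ⊆ BPP, this budget is optimal up to the $O(1)$ term. The greedy policy can need $\Omega(k\log n/\log\log n)$ recommendations. Our budget also gives factor $2+\varepsilon$ for the all-pairs distances.

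With only $k$ recommendations, we obtain a constant factor when all probabilities are equal. If edge lengths and node weights are given in binary, three distinct probabilities rule out even factor $2^n$ with this budget, unless NP ⊆ BPP.

**Keywords:** Probabilistic Networks, Link Recommendations, Node Centrality, Adaptive Optimization

## 1. INTRODUCTION

A recommended link is useful only if it is accepted, and the links that shorten paths the most are often the least likely to be accepted. Parotsidis, Pitoura and Tsaparas [14] captured this tradeoff in the centrality-aware link recommendation problem (CALR). They select $k$ probabilistic links for a user so as to maximize the expected reduction in the user's distances, and they prove that Greedy has ratio $1-1/e$. They leave the all-pairs distances as future work.

Their motivation is to make the user central and the network small. A guarantee on the reduction does not ensure this. If the optimum brings the average distance from 1000 to 3, the guarantee allows an average of about 370. Moreover, a recommender learns which links were rejected and can offer replacements. We therefore ask: *how close can an efficient recommender get to the distances achieved by the best adaptive one?*

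The main obstacle is that rare events can dominate the expectation. After an unlucky sequence of rejections, the budget may run out while a large part of the network is still far away. A good policy must match the optimum on these events too.

Our contributions are the following.

- In unweighted undirected graphs, $(\ln(1/\varepsilon)+O(1))k$ recommendations give a $(1+\varepsilon)$-approximation of the optimal adaptive policy with budget $k$. The same budget gives factor $2+\varepsilon$ when the user's links are evaluated by all-pairs distances (Theorem 3.1).
- This budget is optimal up to the $O(1)$ term unless NP ⊆ BPP. Greedy and all fixed recommendation sets can be polynomially worse, even with $\Theta(k\log n/\log\log n)$ links (Propositions 4.2 and 4.3).
- With budget exactly $k$, equal probabilities admit a constant factor (Theorem 3.2). In weighted graphs, three distinct probabilities rule out factor $2^n$ unless NP ⊆ BPP (Theorem 4.4).
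- As a tool, we approximate the distance objective by a random laminar covering objective with *constant* distortion (Theorem 4.1).

Section 2 discusses related work, and Section 3 defines the problem. Section 4 contains the laminar reduction and the lower bounds. Section 5 gives the algorithms, and Section 6 concludes.

## 2. RELATED WORK

Meyerson and Tagiku [13] relate deterministic shortcut selection to $k$-median, and Crescenzi et al. [4] study deterministic centrality improvement. Probabilistic links were introduced to this problem in [14]. Location problems with unreliable facilities [3, 15] have a similar objective, but their facilities are chosen non-adaptively. Guha and Munagala [10] consider adaptive probing for $k$-median when the uncertainty lies in the client locations.

Adaptive submodular maximization [2, 8] extends the ratio $1-1/e$ to adaptive policies. The analysis of Golovin and Krause [8] implies that adaptive Greedy is within $1+\varepsilon$ of our single-source optimum after about $k\ln(n/\varepsilon)$ recommendations in an unweighted graph. To our knowledge, this is the best earlier guarantee for our problem. We remove its dependence on $n$.

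The closest work on adaptive *minimization* is by Wang, Gupta and Williams [16], following Goel, Guha and Munagala [7]. They probe independent variables with values in $\{0,\dots,m\}$ to minimize the smallest value seen, and obtain a constant factor with $O(\log\log m)$ times the budget. Their variables are more general than accept/reject answers. Our objective is a sum of many such minima, coupled by a metric and by a shared budget.

We use several known ideas. Embedding a metric into trees loses a logarithmic factor [6], so we preserve only the objective. For this we combine random pivoting [1] with the device of enlarging balls into a laminar family, as in [11]. Improving a constant-factor solution by greedy steps appears in [12]. Proposition 4.3 follows an argument of Guha and Khuller [9].

## 3. PROBLEM FORMULATION

The input is a connected undirected graph $G=(V,E)$ with $n$ nodes and positive integer edge lengths, a user $u$, and a set $C$ of candidate links $e=(u,x_e)$ of length 1. Each link is *good* independently with rational probability $p_e\in(0,1]$. To *probe* a link is to recommend it. A probed link is accepted if it is good, and rejected otherwise.

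Every unordered pair of distinct nodes has an integer demand $\omega_{vv'}\ge0$, with total $W\ge1$. The cost of a set $S$ of accepted links is
$$L(S)=\sum_{\{v,v'\}}\omega_{vv'}\,d_{G\cup S}(v,v')\ \ge\ W.$$
The demands are *single-source* if every pair with positive demand contains $u$. The centrality objective of [14] has $\omega_{uv}=1$ for all $v\ne u$ and no other demand. The all-pairs objective has all demands equal to 1. Let $\Delta=L(\emptyset)$. For both objectives, $\Delta\le n^3$ in an unweighted graph.

A *policy* probes links one at a time, each at most once, and may use all earlier answers. It has *budget* $k$ if no execution makes more than $k$ probes.

**PROBLEM 1. [ADAPTIVE CALR].** *Find a policy with budget $k\ge1$ that minimizes $E[L(S)]$, where $S$ is the set of accepted links.*

We denote the optimal value by $\mathrm{OPT}(k)$, and $\log$ has base 2.

**THEOREM 3.1.** *For every $\varepsilon\in(0,1]$ there is a randomized policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}(k)$ for single-source demands, and at most $(2+\varepsilon)\mathrm{OPT}(k)$ for arbitrary demands. It can be implemented with either of the following bounds.*

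*(a) Budget $(\ln(1/\varepsilon)+372)k$, and time polynomial in the input size and $\Delta$.*

*(b) Budget $(\ln(1/\varepsilon)+6r+353)k$, and time polynomial in the input size. Here $r$ is the number of distinct values of $\lfloor\log\log\frac1{1-p_e}\rfloor$ among links with $p_e\ge1/2$, counting $\infty$ as a value.*

Part (a) covers the undirected model of [14] with no assumption on the probabilities. Part (b) covers arbitrary lengths and demands. There $r=O(1)$ if the probabilities are bounded away from 1 or take a bounded number of values. We have not optimized the constants.

**THEOREM 3.2.** *If all $p_e$ are equal, there is a randomized polynomial-time policy with budget $k$ and expected cost at most $164\,\mathrm{OPT}(k)$, for arbitrary lengths and demands.*

We use two elementary facts. Let $D_S(v)=d_{G\cup S}(u,v)$. Since all new links meet at $u$,
$$D_S(v)=\min\Big\{d_G(u,v),\ \min_{e\in S}\big(1+d_G(x_e,v)\big)\Big\},$$
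$$d_{G\cup S}(v,v')=\min\{d_G(v,v'),\ D_S(v)+D_S(v')\}.\tag{1}$$
Also, the decision to probe $e$ is independent of whether $e$ is good. Hence, for any policy and fixed numbers $\beta_e$,
$$E\sum_{e\text{ accepted}}\beta_e=E\sum_{e\text{ probed}}p_e\beta_e.\tag{2}$$

## 4. COMPLEXITY ANALYSIS

### 4.1 Reduction to laminar instances

A family of sets is *laminar* if any two members are nested or disjoint. A *laminar instance* is a laminar family $\mathcal L$ of subsets of $C$ with positive integer weights $a_X$. A set $X$ is *missed* by $S$ if $X\cap S=\emptyset$, and *hit* otherwise. The cost $\Phi(S)$ is the total weight of the missed sets.

**THEOREM 4.1.** *Without knowing $k$ or the probabilities, one can sample in polynomial time a laminar instance with $\Phi(\emptyset)\le\frac83\Delta$ such that, for every $S\subseteq C$,*
$$L(S)\le56\,\Phi(S)+14W\ \text{ always},\qquad E[\Phi(S)]\le\tfrac83L(S).$$

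PROOF. All balls are taken in $G$. For each scale $R=1,4,16,\dots$, give node $v$ the weight
$$\mu_R(v)=\sum_{v':\,d_G(v,v')>R}\omega_{vv'}.$$
While some node of positive weight is unassigned, choose an unassigned *pivot* $y$ with probability proportional to $\mu_R(y)$. Assign to $y$ all unassigned nodes in $B(y,4R)$. Let $a_{y,R}$ be $R$ times the weight assigned to $y$, and let $a_{y,R}=0$ for non-pivots.

In a step with unassigned set $U$, the expected weight received by $y\in U$ is $\mu_R(y)\,\mu_R(U\cap B(y,4R))/\mu_R(U)$. This is $\mu_R(y)$ times the probability that $y$ is assigned in that step. Summing over the steps gives
$$E[a_{y,R}]=R\,\mu_R(y).\tag{3}$$

We now define one node set for each pivot, in increasing order of scale. The set $X_{y,R}$ is the union of $B(y,R)$ and all sets of smaller scales that meet this ball. Inductively, those sets have diameter at most $R$, so $X_{y,R}\subseteq B(y,2R)$. Pivots of one scale are more than $4R$ apart, so their sets are disjoint.

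Suppose a set $Y$ of smaller scale meets $X_{y,R}$ but not $B(y,R)$. Then it meets an absorbed set $Y'$. By induction they are nested, and $Y$ cannot contain $Y'$, so $Y\subseteq X_{y,R}$. Thus the family is laminar.

Give $X_{y,R}$ weight $a_{y,R}$. Discard the sets containing $u$, replace every other set by the links that end in it, and merge equal sets.

Let $z(v)$ be the distance in $G$ from $v$ to $\{u\}\cup\{x_e:e\in S\}$, so that $z(v)\le D_S(v)\le z(v)+1$. If $X_{y,R}$ contributes to $\Phi(S)$, then $z(y)>R$. By (3) and (1),
$$E[\Phi(S)]\le\sum_{\{v,v'\}}\omega_{vv'}\sum_{y\in\{v,v'\}}\ \sum_{R<\min\{d_G(v,v'),\,z(y)\}}R\ \le\ \tfrac83L(S).$$
Similarly, the total weight is always at most $\sum_R\sum_vR\mu_R(v)\le\frac83\Delta$.

Finally, take a pair with positive demand and $\ell=d_{G\cup S}(v,v')>14$. Let $R$ be the largest scale with $14R<\ell$. By (1), one endpoint, say $v$, has $z(v)>7R-1\ge6R$. The set of the pivot of $v$ lies within distance $6R$ of $v$, so it is retained and missed. The pair contributes $R\omega_{vv'}\ge\ell\omega_{vv'}/56$ to its weight. The remaining pairs cost at most $14W$. □

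### 4.2 Limits of Greedy and of fixed sets

*Adaptive Greedy* always probes a link with the largest expected reduction, given the answers so far.

**PROPOSITION 4.2.** *There are unweighted instances of the centrality objective, with all $p_e\in[1/4,1/2]$, on which adaptive Greedy and every fixed set have expected cost $n^{\Omega(1)}\mathrm{OPT}(k)$, even with a budget of $\Theta(k\log n/\log\log n)$.*

PROOF. Let $t$ be large and even. Put $R_j=(4t)^{t-j}$ for $0\le j\le t$, $m=4R_0$ and $k=8m$. Attach $m$ arms to $u$, each a path of length $R_0+2$ ending in a hub. For $j=1,\dots,t$, attach $tk$ pendant nodes to the path node at distance $R_j$ from the hub. These are the candidates of *level* $j$, with probability $p_j=\frac12-\frac j{4t}$. Let $M$ be the sum of the distances from $u$ to the nodes of one arm so far, and add $M$ leaves to each hub. Then $n=R_0^{\Theta(1)}$ and $t=\Theta(\log n/\log\log n)$.

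Probing level $t$ in each arm until an acceptance needs more than $k$ probes with probability at most $e^{-m/4}$, by the Chernoff bound. Hence $\mathrm{OPT}(k)\le6mM$.

Suppose the highest accepted level in an arm is $j<t$, initially $j=0$. A link of level $j+1$ has expected reduction at least $p_{j+1}MR_j(1-\frac1{4t})$. Higher levels give at most $p_{j+2}MR_j$, and levels up to $j$ give at most $M/2$. Both bounds are smaller, so Greedy advances an arm by at most one level per probe.

With $tk/32=tm/4$ probes, at least half of the arms receive at most $t/2$ probes. Greedy therefore pays at least $\frac12mM\sqrt{R_0}$. For a fixed set, such an arm rejects all its links with probability at least $2^{-t/2}$. The expected cost is then at least $\frac12mM2^{-t/2}R_0\ge\frac12mM\sqrt{R_0}$. □

### 4.3 Hardness

**PROPOSITION 4.3.** *Fix $\varepsilon\in(0,1/3)$ and $\beta<\ln\frac1{3\varepsilon}$. Unless NP ⊆ BPP, no polynomial-time policy with budget $\beta k$ always achieves $(1+\varepsilon)\mathrm{OPT}(k)$ for the centrality objective, even in unweighted graphs with all $p_e=1$.*

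PROOF. Take a set cover instance with $N$ elements, $m$ sets and a cover of size $k$. Join $u$ to a hub and the hub to one node per set. Join each set node to $M=\lceil2(1+2m)/\varepsilon\rceil$ copies of each of its elements, with the copies shared among the sets. The set nodes are the candidates.

A copy is at distance 2 if its element is covered, and 3 otherwise. Since $\mathrm{OPT}(k)\le2MN+1+2m$, the assumed policy leaves at most $3\varepsilon N$ elements uncovered in expectation. Repeat on the uncovered elements $\lceil\ln(2N)/\ln\frac1{3\varepsilon}\rceil$ times. With probability at least $1/2$ we obtain a cover, and its size is at most $k((1-\gamma)\ln N+O(1))$ for a constant $\gamma>0$. We can try all values of $k$. However, for every constant $\gamma'>0$ it is NP-hard to approximate set cover within $(1-\gamma')\ln N$ [5]. □

In weighted graphs, some extra budget is necessary for any useful ratio.

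**THEOREM 4.4.** *Suppose lengths, demands and probabilities are given in binary. Unless NP ⊆ BPP, no polynomial-time policy with budget $k$ always achieves $2^n\,\mathrm{OPT}(k)$. This holds even if $G$ is a tree, the demands are single-source, and there are only three distinct probabilities.*

PROOF. Take a 3-CNF formula with $m$ variables and $N$ clauses, each on three distinct variables. For a literal $\ell$, let $I_\ell\subseteq\{1,\dots,N\}$ be the set of clauses containing its negation. Put
$$k=2m+3N,\qquad\tau=3N-2,\qquad s_c=3(N-c).$$
We fix a small $\delta$ at the end. A link has *exponent* $h$ if it is rejected with probability $\delta^h$. The links are:

- a pool $F_\ell$ of $k$ links of exponent $\tau+1$ for each literal $\ell$;
- a link $g_{\ell,c}$ of exponent $\tau$ for each $c\in I_\ell$;
- a pool $Q$ of $\tau$ links of exponent 1.

Let $Z_{\ell,c}=F_\ell\cup\{g_{\ell,c'}:c'\ge c\}$. Let $X_j$ be the union of $Z_{\ell,1}$ over the two literals of variable $j$. The family $\mathcal G_c$ consists of all singletons $\{g_{\ell,c'}\}$ with $c'\le c$ and all sets $Z_{\ell,c}$ with $c\notin I_\ell$. It has $2m+3c-3$ pairwise disjoint members. Hitting all of $\mathcal G_c$ implies hitting all of $\mathcal G_{c'}$ for $c'<c$.

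Give each $X_j$ the penalty $P=\delta^{-(\tau+1)(k-m+1)}$. Give the members of $\mathcal G_c$ the penalty $P_c=\delta^{-(s_c+1)}$, and give $Q$ the penalty $P_1=\delta^{-\tau}$. Let $\Pi(S)$ be the largest penalty of a missed set, or 0 if none is missed.

*The tree.* If $I_\ell=\{c_1<\dots<c_t\}$, create a path $v_1,\dots,v_{t+1}$. Node $v_i$ has demand $\delta^{3(i-1)}$, and edge $v_iv_{i+1}$ has length $P_{c_i}\delta^{-3(i-1)}$. These lengths are non-increasing and at most $P_1$. Join the first nodes of the two paths of a variable by an edge of length $P_1$, and join one of them to $u$ by an edge of length $P$. Join one further node, of demand 1, to $u$ by an edge of length $P_1$.

Each link ends at its own pendant node of demand 0, attached by a unit edge. The pendant of $g_{\ell,c_i}$ is attached to $v_i$, those of $F_\ell$ to $v_{t+1}$, and those of $Q$ to the further node. A common scaling makes the demands integral.

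The demand of $v_i$ times the length of the following edge is $P_{c_i}$. Its demand times the length of the preceding edge is $P_{c_{i-1}+1}$, where $c_0=0$ and the edge between the two paths precedes $v_1$. These products cover the penalties for missing $g_{\ell,c_i}$ and for missing all links at $v_i,\dots,v_{t+1}$. The edges at $u$ cover the penalties of $X_j$ and $Q$. Thus $\Pi\le L$.

Conversely, if some $X_j$ is missed, all distances are at most $nP$. Otherwise consider a node $v_i$ with no accepted link. If a later node of its path has one, then $v_i$ contributes at most $nP_{c_i}+2$, and $\{g_{\ell,c_i}\}$ is missed. If not, let $v_{i'},\dots,v_{t+1}$ be the longest suffix without an accepted link, and let $c=c_{i'-1}+1$. Then $v_i$ contributes at most $nP_c+2$. Here either $c=N+1$ and $P_c<1$, or a member of $\mathcal G_c$ is missed. The further node contributes at most $\Pi+2$. Therefore
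$$\Pi(S)\le L(S)\le n^2(\Pi(S)+3).$$

*A satisfying assignment gives a cheap policy.* The policy stops whenever its budget runs out. It first probes $F_\ell$ until an acceptance, for each true literal $\ell$. It then probes $Q$ until an acceptance or exhaustion. If an acceptance follows $s$ rejections in $Q$, it takes the largest $c$ with $s\le s_c$ and probes one link in each missed member of $\mathcal G_c$.

At least $m-2$ members of $\mathcal G_c$ are already hit, because clause $c$ is satisfied. If no link outside $Q$ is rejected, the policy thus needs at most $m+(s_c+1)+(m+3c-1)=k$ probes.

For every execution, its probability times $\Pi$ is at most 1. Indeed, if some $X_j$ is missed, there were at least $k-m+1$ rejections of exponent $\tau+1$. Otherwise $\Pi\le\delta^{-\tau}$, which settles the cases where $Q$ is exhausted or a link outside $Q$ is rejected. In the remaining case, missed sets belong only to families $\mathcal G_{c'}$ with $s\ge s_{c'}+1$. There are at most $2^k$ executions, so $\mathrm{OPT}(k)\le n^2(2^k+3)$.

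*A cheap policy gives a satisfying assignment.* Fix a deterministic policy and consider its first $m$ probes when all are accepted. Suppose they do not consist of one link from $F_\ell$ for each true literal of a satisfying assignment. We exhibit an execution in which the product of the rejection probabilities, times $\Pi$, is at least $1/\delta$.

1. If these probes miss some $X_j$, reject all later probes. The total exponent is at most $(\tau+1)(k-m)$.
2. Suppose they hit every $X_j$ and include a link $g_{\ell,c}$. Reject this link. Then accept probes until only one $X_j$ is missed, and reject all later ones. There are at most $k-m+1$ rejections, and one has exponent only $\tau$.
3. Otherwise they define an assignment that violates a clause $c$, so three of them lie in no member of $\mathcal G_c$. Accept everything except the first $s_c$ probes in $Q$. If $Q$ is missed, we are done because $s_c<\tau$. If not, at most $k-s_c-4=2m+3c-4$ probes lie in members of $\mathcal G_c$, so one member is missed.

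Every acceptance has probability at least $1/2$, so this policy costs at least $2^{-k}/\delta$. Choose $1/\delta=n^22^{2k+n+3}$, noting that $n$ does not depend on $\delta$. On a satisfiable formula, Markov's inequality shows that a $2^n$-approximate policy reveals a satisfying assignment with probability at least $1/2$ over its coins. □

## 5. ALGORITHMS

We work with a laminar instance. Let $A=\Phi(\emptyset)$, and let $\mathrm{opt}$ be the optimal expected value of $\Phi$ with budget $k$. An empty member of $\mathcal L$ adds the same amount to every policy, so we set it aside. We may then assume $A\ge1$.

### 5.1 The Sweep algorithm

Sweep considers the more probable links first and skips those that have become redundant. If its budget runs out at links of probability about $c$, giving up the remaining links costs a factor $2^{O(ck)}$. We show that this happens with probability small enough to pay for that factor.

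**Classes.** Fix a power of two $\theta\ge1$. Let $w_e=\log\frac1{1-p_e}$. The *class* $c_e$ is the largest number $2^i$, $i\in\mathbb Z$, that is at most $\min\{w_e,\theta\}$. Thus $c_e\le w_e$, and $w_e<2c_e$ unless $c_e=\theta$. A class $c$ is *reliable* if $c\ge1$. In this subsection, $r$ is the number of reliable classes that occur. Put $b_e=\max\{1,1/c_e\}$. Then
$$\tfrac12\le p_eb_e\le2.\tag{4}$$

**Targets.** Fix $\lambda\ge0$. For $e\in X\in\mathcal L$, let $h_e(X)$ be the total weight of the sets $Y\in\mathcal L$ with $e\in Y\subseteq X$. The *target* $T_e$ is the smallest $X$ with $h_e(X)>\lambda b_e$, if there is one.

List the links that have targets by decreasing class, and within a class by increasing $|T_e|$. Write $e'\prec e$, and call $e'$ a *predecessor* of $e$, if $e'$ is earlier in the list and $T_{e'}\subseteq T_e$. This relation is transitive. Two links of one class are comparable whenever their targets intersect.

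A listed link $e$ is *basic* if it has fewer than $b_e$ predecessors in its own class. It is *eligible* if none of its predecessors of higher class is good. We call $\lambda$ *admissible* if

1. every reliable class has at most $2k$ basic links, and
2. the expected number of eligible basic links in the unreliable classes is at most $25k$.

Both conditions can be tested exactly, since the probability of eligibility is an explicit product.

> **Algorithm 1: Sweep**
>
> 1. Choose the smallest admissible $\lambda$ among 0 and the numbers $h_e(X)/b_e$.
> 2. Go through the list. Probe $e$ unless a predecessor of $e$ has been accepted.
> 3. Stop at the end of the list, or when a probe would exceed the budget $(6r+343)k$.

**THEOREM 5.1.** *Sweep has expected cost at most $18\,\mathrm{opt}+2^{1-\theta k}A$.*

The proof uses three lemmas.

**LEMMA 5.2 (THRESHOLD).** *Every $\lambda>\mathrm{opt}/k$ is admissible. Consequently, Sweep chooses $\lambda\le\mathrm{opt}/k$.*

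PROOF. The basic links of a reliable class have disjoint targets, and missing one of these targets costs more than $\lambda$. A policy with budget $k$ hits at most $k$ of them. Hence there are at most $k+\mathrm{opt}/\lambda\le2k$.

For the second condition, let $H_e\subseteq T_e$ be the smallest set with $h_e(H_e)>\lambda b_e/2$. Run an optimal policy. Afterwards, keep probing unprobed listed links $e$ whose set $H_e$ is missed, until none remains. By (4), each extra probe reduces $\Phi$ by at least $\lambda/4$ in expectation. So there are at most $4k$ extra probes in expectation. If $P^*$ and $S^*$ are the probed and accepted sets of the whole process, (2) and (4) give
$$E|P^*|\le5k,\qquad E\sum_{s\in S^*}b_s\le10k.$$

Let $e\notin P^*$ be an eligible basic link of an unreliable class. Then $H_e$ contains some $s\in S^*$. Suppose $c_s>c_e$, so that $b_s\le b_e/2$. The sets $Y$ with $H_e\subseteq Y\subseteq T_e$ all contain $s$, and their total weight exceeds $\lambda b_e/2\ge\lambda b_s$. Hence $T_s\subseteq T_e$, and $s$ is a good predecessor of higher class. This contradicts eligibility. Thus $c_s\le c_e$, and we charge $e$ to $s$.

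The basic links of a class $c<1$ whose targets contain $s$ form a chain, so there are at most $1/c$ of them. Summing over $c\ge c_s$, the charge to $s$ is at most $2b_s$. The expectation in condition 2 is therefore at most $5k+20k$.

Finally, the targets are right-continuous step functions of $\lambda$, and they change only at the numbers examined in step 1. This gives the second claim. □

For $X\in\mathcal L$, let $C_X=\{e:T_e\subseteq X\}$. The *full run* is the run of Sweep without its budget limit. In the full run, $e$ is probed exactly when it has no good predecessor, because a minimal good predecessor would be accepted. In particular, accepted links of one class have disjoint targets.

**LEMMA 5.3 (OVERFLOW).** *Let $\lambda$ be admissible, let $X\in\mathcal L$, and let $c\ge1/k$ be a class. Condition on any outcomes of the links in $C_X$. With probability at least $1-2^{-4ck}$, the full run probes at most $(6r+340)k$ links of class at least $c$ outside $C_X$.*

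PROOF. Consider any adaptively chosen probes of one class $c'$, with $N^+$ acceptances and $N^-$ rejections. If $q\le2^{-c'}$, then
$$q\,2^{c'/2}+\tfrac{1-q}2\le\sqrt q+\tfrac{1-q}2\le1.$$
So $2^{c'N^-/2-N^+}$ is a supermartingale. Except with probability $2^{-x}$,
$$N^++N^-\le N^++\tfrac2{c'}(N^++x).\tag{5}$$
Below, we count only probes outside $C_X$, and we take $x\ge1$.

In a reliable class, the accepted links have disjoint targets, each containing the target of a basic link. So $N^+\le2k$, and (5) bounds the number of probes by $6k+2x/c'$.

Now let $c'<1$ and $b=1/c'$. A target that is not contained in $X$ either contains $X$ or is disjoint from it. Let $Y$ count the eligible basic links of class $c'$ whose targets are disjoint from $X$. Basic links whose targets contain $X$ form a chain. Hence at most $Y+b$ basic links are probed.

Every non-basic link has at least $b$ basic predecessors in its class, as we see by taking a minimal non-basic link at or below it. If the link is accepted, these predecessors are eligible. Accepted links have disjoint targets, and at most one of these targets contains $X$. So at most $Y/b+1$ non-basic links are accepted. By (5), at most $3Y+3b+2bx$ non-basic links are probed, except with probability $2^{-x}$.

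To bound $Y$, group the basic links of class $c'$ whose targets avoid $X$ under their $\prec$-maximal members. Each group has at most $b$ links. Eligibility within a group depends only on links inside its maximal target, and these targets are disjoint from each other and from $X$. Thus $Y$ is a sum of independent variables in $[0,b]$, unaffected by the conditioning.

Let $y_{c'}$ be the contribution of class $c'$ to condition 2. Since $2^z\le1+z$ on $[0,1]$, we have $E[2^{Y/b}]\le4^{y_{c'}/b}$. Hence $Y\le2y_{c'}+bx$ except with probability $2^{-x}$. Altogether, except with probability $2^{1-x}$, the number of probes in this class is at most
$$4Y+4b+2bx\le8y_{c'}+10x/c'.$$

For $c'=2^ic$, choose $x_i=4ck+i+2$. The failure probabilities sum to at most $2^{-4ck}$, and
$$\sum_{i\ge0}\frac{x_i}{2^ic}=8k+\frac6c\le14k.$$
The total number of probes is at most $6rk+8\cdot25k+10\cdot14k=(6r+340)k$. □

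Call the $k$ most probable links of $C_X$ its *top links*, taking all of them if there are fewer. Let $q_X$ be the probability that no top link is good.

**LEMMA 5.4 (MISSING A SET).** *Sweep misses $X$ with probability at most $6q_X+2^{1-\theta k}$.*

PROOF. All predecessors of links in $C_X$ lie in $C_X\subseteq X$. So if $X$ is missed, every link of $C_X$ that Sweep passes is probed and rejected. One of the following cases occurs.

*Case 1: Sweep probes at least $3k$ links of $C_X$.* Then none of the first $3k$ is good. If the last of these has class $\theta$, the probability is at most $2^{-\theta k}$. Otherwise let $c<\theta$ be its class. Every top link outside the first $3k$ has $w_e<2c$. Among the first $3k$, at least $2k$ are not top links, and each has $w_e\ge c$. The sum of $w_e$ over the first $3k$ links is therefore at least the sum over the top links. So the probability is at most $q_X$.

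*Case 2: Sweep passes all links of class at least $1/k$.* The remaining top links have $w_e<2/k$. The probability of missing $X$ in this case is at most $4q_X$.

*Case 3: Sweep probes fewer than $3k$ links of $C_X$ and is stopped at a link of class $c\ge1/k$.* Then no link of $C_X$ of class above $c$ is good. For $c<\theta$, this has probability at most $2^{2ck}q_X$. In addition, more than $(6r+340)k$ links of class at least $c$ were probed outside $C_X$. By Lemma 5.3, the joint probability is at most $2^{-2ck}q_X$. These bounds sum to at most $q_X$ over the classes $c\ge1/k$. For $c=\theta$, Lemma 5.3 gives the bound $2^{-4\theta k}$.

Adding the three cases proves the lemma. □

PROOF OF THEOREM 5.1. A policy with budget $k$ accepts no link of $C_X$ with probability at least $q_X$. To see this, fix its coins and all outcomes outside $C_X$, and follow the execution in which its probes in $C_X$ are rejected.

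On this event, either $X$ is missed or it contains an accepted link $s\notin C_X$. For a fixed $s$, the sets $X$ with $s\in X\setminus C_X$ have total weight at most $\lambda b_s$, by the definition of targets. Apply this to an optimal policy. By (2), (4) and Lemma 5.2,
$$\sum_Xa_Xq_X\le\mathrm{opt}+2k\lambda\le3\,\mathrm{opt}.$$
Lemma 5.4 completes the proof. □

### 5.2 A coarse start for small budgets

With constant $\theta$, the error term of Theorem 5.1 is negligible when $k\ge\log A$. For smaller $k$, it suffices to begin with a $2^{O(k)}$-approximation.

**LEMMA 5.5.** *If $k\le\log A$, one can compute, in time polynomial in the input size and $A$, a policy with budget $k$ and expected cost at most $2^{3k}\,\mathrm{opt}$.*

PROOF. The *mass* of $X$ is the total weight of the sets contained in it. Thus $\Phi(S)$ is the total mass of the maximal missed sets. Let $\mathcal M_j$ consist of the minimal sets of mass at least $2^{jk}$. Its members are disjoint, and $|\mathcal M_j|$ is non-increasing in $j$. Let $j_0\ge0$ be the first index with $|\mathcal M_{j_0}|\le k$, and define
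$$\Phi'(S)=\sum_{j\ge j_0}2^{jk}\,\big|\{X\in\mathcal M_j:X\cap S=\emptyset\}\big|.$$
Considering the largest index with a missed set shows that $\Phi'\le2k\Phi$.

Conversely, a maximal missed set with mass in $[2^{jk},2^{(j+1)k})$ contains a missed member of $\mathcal M_j$. Those with $j\ge j_0$ therefore have total mass at most $2^k\Phi'(S)$. The others exist only if $j_0\ge1$. In that case $|\mathcal M_{j_0-1}|>k$ gives $\mathrm{opt}\ge2^{(j_0-1)k}$. These other sets are disjoint, and an optimal policy hits at most $k$ of them. Their total mass is thus at most $\mathrm{opt}+k2^{j_0k}\le(1+k2^k)\,\mathrm{opt}$.

An optimal policy for $\Phi'$ consequently has
$$E[\Phi]\le(1+3k2^k)\,\mathrm{opt}\le2^{3k}\,\mathrm{opt}.$$

It remains to compute such a policy. The function $\Phi'$ involves $J\le k+\log A$ sets. They split the relevant links into at most $J$ *cells*, where the links of a cell belong to the same sets. We claim that it is optimal to use each cell in decreasing order of probability, and never after its first acceptance.

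Draw a uniform $U\in[0,1]$ for each cell. For any policy, reject its probes in the cell as long as the product of their rejection probabilities is at least $U$. After the first acceptance, use fresh coins. This generates the correct distribution of answers.

Now simulate a given policy, replacing its $i$-th probe in a cell by the $i$-th most probable link of that cell. Our product is never larger than the simulated one. Hence a real rejection implies a simulated rejection. After a real acceptance, sample $U$ from its conditional distribution and simulate that cell without further probes. We hit every cell that the simulated policy hits, which proves the claim.

A state of such a policy records, for each cell, the number of probes and whether one was accepted. There are at most $2^J\binom{J+k}k\le A^5$ states, so backward induction finds an optimum. □

### 5.3 The complete policy

PROOF OF THEOREM 3.1. Sample a laminar instance by Theorem 4.1. We first reach $E[\Phi]\le19\,\mathrm{opt}+1$.

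For (b), run Sweep with $\theta$ equal to the smallest power of two that is at least $1+\log A$. This uses at most $(6r+343)k$ probes.

For (a), take $\theta=4$, so that there are at most three reliable classes. If $k\ge\log A$, run Sweep. Otherwise, first run the policy of Lemma 5.5. Then run Sweep on the residual instance, formed by the unprobed links and the missed sets. The residual optimum is at most $\mathrm{opt}$ in expectation, since one can run the original optimal policy and reuse recorded answers. The final expected cost is at most
$$18\,\mathrm{opt}+2^{1-4k}2^{3k}\,\mathrm{opt}\le19\,\mathrm{opt}.$$
This uses at most $362k$ probes, and the running time is as claimed because $A\le\frac83\Delta$.

Evaluating an optimal policy for $L$ on the random laminar instance gives $E[\mathrm{opt}]\le\frac83\mathrm{OPT}(k)$. Since $\mathrm{OPT}(k)\ge W\ge1$, Theorem 4.1 now yields $E[L]\le3000\,\mathrm{OPT}(k)$.

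We finish with adaptive Greedy on the function
$$f(S)=\sum_{\{v,v'\}}\omega_{vv'}\sum_{y\in\{v,v'\}}\min\{d_G(v,v'),D_S(y)\}.$$
By (1), $L\le f\le2L$, and $f=L$ for single-source demands. Each term is a minimum of a constant and of values attached to the accepted links. Hence the reduction in $f$ caused by a set of links is at most the sum of their individual reductions.

We use the argument of [8]. Let $S^*$ be the set accepted by an optimal policy for $L$, run from scratch on the same outcomes, and let $F^*=E[f(S^*)]$. Condition on our history, with accepted set $S$. Let $g$ be the largest expected reduction of an unprobed link, or 0 if there is none. Every link of $S^*\setminus S$ is unprobed by us. By (2), applied to these links,
$$f(S)-E[f(S^*)\mid\text{history}]\le f(S)-E[f(S\cup S^*)\mid\text{history}]\le kg.$$

If $F_t$ is our expected value of $f$ after $t$ greedy probes, then $F_t-F^*\le k(F_t-F_{t+1})$. Therefore $F_t\le F^*+e^{-t/k}F_0$. We have $F_0\le6000\,\mathrm{OPT}(k)$, so $t=\lceil k\ln(6000/\varepsilon)\rceil\le(\ln(1/\varepsilon)+10)k$ probes give
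$$E[L]\le F^*+\varepsilon\,\mathrm{OPT}(k).$$
Finally, $F^*=\mathrm{OPT}(k)$ for single-source demands, and $F^*\le2\,\mathrm{OPT}(k)$ in general. □

### 5.4 Equal probabilities

**LEMMA 5.6.** *If all $p_e=p$, adaptive Greedy is optimal on a laminar instance for every budget.*

PROOF. The *gain* of a link is the total weight of the missed sets containing it. Fix $\lambda>0$, and call an unprobed link *live* if its gain exceeds $\lambda$. In this proof, $T_e$ is the smallest set with $h_e(T_e)>\lambda$. An unprobed link is live exactly when its target exists and is missed. A policy is *clearing* if it always ends with no live link.

Let $N_\lambda$ be the number of probes after which Greedy has no live link. We claim that, from any state, $N_\lambda$ is stochastically smallest among clearing policies.

Suppose a live link exists, and let $e$ be the choice of Greedy. No live link has its target strictly inside $T_e$, since such a link would have larger gain. So every live target contains $T_e$ or is disjoint from it.

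A clearing policy must probe a link in $T_e$. Let $s$ be the first one. Modify the policy by probing $e$ at the start and supplying this answer when the original policy asks for $s$. If $s\ne e$ and it later asks for $e$, probe $s$ instead. Since the probabilities are equal, the simulated run has the correct distribution. The modified policy makes equally many probes and hits the same initially live targets.

If the modified policy leaves $s$ unprobed, the original policy never asked for $e$, and so it hit $T_e$. Then $s$ is not live. Thus the modified policy is clearing and starts as Greedy does. Induction on the number of unprobed links proves the claim.

Now take any policy with budget $k$, and continue it with Greedy until all links are probed. Let $M_\lambda$ count the additional probes with gain above $\lambda$. Greedy's gains are non-increasing, so at most $k+M_\lambda$ probes leave no live link. The claim gives $E[M_\lambda]\ge E[(N_\lambda-k)^+]$, with equality if the policy is Greedy itself. The expected cost of the policy is
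$$E[\Phi(\text{all good links})]+p\int_0^\infty E[M_\lambda]\,d\lambda,$$
so Greedy minimizes it. □

PROOF OF THEOREM 3.2. Run Greedy for $k$ steps on the instance of Theorem 4.1. By Lemma 5.6, the expected cost is at most $(56\cdot\frac83+14)\,\mathrm{OPT}(k)\le164\,\mathrm{OPT}(k)$. □

## 6. CONCLUSIONS

In unweighted undirected networks, a constant factor more recommendations suffices to bring a user's expected sum of distances within any fixed factor $1+\varepsilon$ of the adaptive optimum. For the all-pairs objective proposed in [14], the same budget gives factor $2+\varepsilon$.

Two questions remain. Our hardness result for budget exactly $k$ uses exponentially large weights, so we do not know whether unweighted graphs with arbitrary probabilities admit a constant factor with budget $k$ or $(1+\varepsilon)k$. We also do not know whether the dependence on $r$ in Theorem 3.1(b) can be removed.
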